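# Forward and Inverse Calls in Quantum Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms that solve a Markov decision process (MDP) from a simulator run the simulator backward about as often as forward. We ask how many backward runs are needed. Consider a discounted MDP with $S$ states, $A$ actions and effective horizon $\Gamma$. Allow $T$ forward calls and $K$ inverse calls, both controlled, to a black-box simulator whose work register may be arbitrarily large. For $\epsilon\le\Gamma^{-1/2}$ and $K\le SA\Gamma^{1.5}/\epsilon$, we compute an $\epsilon$-optimal policy, value function and $Q$-function with
$$T=\widetilde O\!\left(\frac{S^2A^2\Gamma^3}{\epsilon^2(SA+K)}\right).$$
When $\epsilon/\Gamma$ and $K\epsilon/(SA\Gamma^{1.5})$ are below small constants, we prove that this is optimal up to logarithms in two cases: for constant $A$, and for algorithms that choose the state–action pair of each inverse call classically. With $K\le S$, the classical lower bound applies.

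The known quadratic speedup in $A$ is more fragile. At sufficiently small $\epsilon$, reducing $K$ from $S\sqrt A\,\Gamma^{1.5}/\epsilon$ by a large factor $\lambda$ forces $T$ above that value by a factor $\Omega(\min\{\lambda^3,\lambda\sqrt A\})$. Along the way we show that amplitude estimation to error $1/M$, in unbounded dimension and with $K\ll M$ inverse calls, takes $\widetilde\Theta(M^2/(K+1))$ forward calls.

## 1 Introduction

Markov decision processes model an agent that collects rewards by acting in a random environment. A basic measure of their difficulty is the number of simulated transitions needed to find a good policy.

Wang, Sundaram, Kothari, Kapoor and Roetteler [WSK+21] showed that a quantum computer needs quadratically fewer transitions than a classical one. Their algorithm SolveMdp1 gains in the accuracy and the horizon. Their algorithm SolveMdp2 gains in the accuracy and the number of actions.

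Both algorithms spend about half of their calls on the inverse of the simulator. This is harmless when the simulator is compiled from source code. However, [WSK+21] also point to physical environments, following [DTB17], and there reversing the dynamics is a separate and possibly expensive capability. In this paper we study how far the number of inverse calls can be reduced.

### 1.1 Problem Setup

An MDP has $S$ states, $A$ actions, known rewards $r[s,a]\in[0,1]$, a known discount factor $\gamma$, and unknown transition probabilities $p(s'|s,a)$. Put $\Gamma=(1-\gamma)^{-1}$. The value $v^\pi[s]$ of a deterministic policy $\pi$ is its expected discounted reward from $s$. The optimal value function is $v^*$, and
$$q^*[s,a]=r[s,a]+\gamma\sum_{s'}p(s'|s,a)v^*[s'].$$
To *compute* $v^*$ or $q^*$ means to output it within $\epsilon$ in every entry. To compute $\pi^*$ means to output a policy with $v^{\hat\pi}\ge v^*-\epsilon$. We require success probability $2/3$.

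As in [WSK+21, Definition 3], a *quantum generative model* is any unitary $\mathcal G$ such that
$$\mathcal G|s,a\rangle|0\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{p(s'|s,a)}\,|s'\rangle|\psi_{s',s,a}\rangle .$$
The last register has arbitrary dimension $J$, and the unit vectors $\psi_{s',s,a}$ are arbitrary.

A *$(T,K)$-algorithm* makes at most $T$ controlled calls to $\mathcal G$ and at most $K$ controlled calls to $\mathcal G^{-1}$ on every run. It must succeed for every $J$ and every such $\mathcal G$. Other operations are free. We call it *classically addressed* if, before each inverse call, it sets the first two registers to a classically chosen pair $(s,a)$. This places no restriction on its forward calls.

### 1.2 Main Results

Write
$$N=\Gamma^{1.5}/\epsilon,\qquad Q=S\sqrt A\,N .$$
The classical sample complexity is $\widetilde\Theta(SAN^2)$ [AMK12, SWW+18, LWC+20]. SolveMdp1 makes $\widetilde O(SAN)$ calls when $\epsilon\le\Gamma^{-1/2}$. SolveMdp2 makes $\widetilde O(Q)$ calls when $\Gamma$ is constant. Table 1 lists our bounds.

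| Goal | Inverse calls | Upper bound on $T$ | Lower bound on $T$ |
|---|---|---|---|
| $q^*,v^*,\pi^*$ | $K\le S$ | $SAN^2$ | $SAN^2$ |
| $q^*,v^*,\pi^*$ | $K\le cSAN$, classically addressed | $\dfrac{(SAN)^2}{SA+K}$ | $\dfrac{(SAN)^2}{SA+K}$ |
| $q^*,v^*,\pi^*$ | $K\le cQ$ | $\dfrac{AQ^2}{SA+K}$ | $\dfrac{Q^2}{S+K}$ (†) |
| $q^*,v^*,\pi^*$ | $SA\le K\le cQ$ | $\dfrac{AQ^2}{K}$ | $\dfrac{Q^2}{K}\min\Big\{\sqrt A,\dfrac{Q^2}{K^2}\Big\}$ (†) |
| $q^*$ | $K\le cSA\Gamma/\epsilon$ | $\dfrac{(SAN)^2}{SA+K}$ | $\dfrac{(SAN)^2}{\Gamma(SA+K)}$ |

*Table 1. Upper bounds are $\widetilde O(\cdot)$ and assume $\epsilon\le\Gamma^{-1/2}$ (Theorem 3). Lower bounds are $\Omega(\cdot)$ and assume $S\ge3$, $A\ge2$, $\gamma\ge1/2$ and $\epsilon\le c\Gamma$, for a small absolute constant $c$ (Theorem 4). Those marked (†) assume $\epsilon\le c\Gamma/\sqrt A$.*

One might expect a few inverse calls to pay for a few short quantum subroutines and nothing more. Their effect is instead multiplicative: up to logarithms, $k$ inverse calls per state–action pair divide the whole classical sample complexity by $k$. In the ranges of Table 1, this rate is optimal for constant $A$, for classically addressed algorithms, and for $q^*$ with constant $\Gamma$.

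The fourth row shows that SolveMdp2 admits no exchange at this rate. For unrestricted algorithms and growing $A$, our upper and lower bounds do not match.

### 1.3 Technical Overview

**Amplitude estimation with few inverses.** Let $U|0\rangle=\psi$, and let $\rho$ be the weight of $\psi$ in a known subspace. We store copies of the marked part of $\psi$ in a bosonic coherent state. To displace this state by a multiple of $\psi$, we apply $U^{-1}$ to every particle, add particles in the known state $|0\rangle$, and apply $U$ to every particle. The inverse acts only on the particles present *before* the displacement. We then discard the unmarked particles.

Displacements in perpendicular directions produce a geometric phase proportional to $\rho$, from which we estimate $\rho$. Substituting this estimator into SolveMdp1 gives our upper bound.

**Lower bound techniques.** A change in a transition probability rotates a two-dimensional input space of the simulator. One direction is the usual input. We hide the other, so that a copy of it can be obtained only from an inverse call. This limits the product of the two call counts.

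The dependence on $A$ needs more, because an algorithm can amplify the best action and then spend its inverse calls there. We insert random phases that record how many outcomes of each type have been produced. We then weight an adversary argument by a function of these records. The weight cancels the contribution of those inverse calls to first order, and a second potential function controls the remainder.

### 1.4 Related Work

Later quantum algorithms for MDPs include [LHA+25], [ADL25] and Doriguello's $\widetilde O(S\sqrt A\,\Gamma^{2.5}/\epsilon)$ algorithm [Dor26]. They count forward and inverse calls together.

The closest work is by Tang and Wright [TW25]. They prove that amplitude amplification and estimation lose their speedups in large dimension when there are no inverse calls. Isogai, Yoshida and Murao [IYM26] prove a related statement for PAC learning. Chen [Che25] gives an inverse-free amplitude estimator with $O(d^{3/2}/\epsilon)$ calls in dimension $d$. These works concern $K=0$, and we know of no earlier tradeoff for intermediate $K$. Tradeoffs for bounded coherent depth [GKL+22, AGK26] look similar, but they restrict the length of each run and allow many inverse calls in total.

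Our algorithm draws on Caves's use of a weak nonclassical input to an interferometer [Cav81] and on geometric phases from displacements [SM00]. Converting a probability to a phase, with inverses unrestricted, appears in [GAW19]. Our lower bound combines the adversary method [Amb02], with expected call counts as in [BY23], and the recording of queries in random phases [Zha19, TW25]. The hard MDPs are variants of those in [AMK12, WSK+21].

The factor $1/\Gamma$ in the last row of Table 1 deserves a comment. Theorem 8 of [WSK+21] states a bound of $\Omega(SAN)$ for $q^*$, which cannot hold for all parameters. SolveMdp2 followed by one mean estimation per pair computes $q^*$ with $\widetilde O((S\sqrt A\,\Gamma^3+SA\Gamma)/\epsilon)$ calls. We do not use that theorem.

## 2 Preliminaries

### 2.1 Notation

The notation $\widetilde O$ hides logarithms of the parameters other than $J$. We write $X\lesssim Y$ for $X=O(Y)$ with an absolute constant. Inner products are linear in their second argument. The divided difference $f[x,y]$ is $(f(y)-f(x))/(y-x)$, with $f[x,x]=f'(x)$.

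### 2.2 MDP Preliminaries

Given a unitary $U$ and a known projector $\Pi$, put $\rho=\|\Pi U|0\rangle\|^2$. Amplitude estimation with parameter $M$ [BHMT02] makes $\Theta(M)$ calls to $U$ and $U^{-1}$. With probability at least $8/\pi^2$, its output satisfies
$$|\hat\rho-\rho|\le 2\pi\sqrt{\rho(1-\rho)}/M+\pi^2/M^2. \tag{1}$$

**Theorem 1** ([WSK+21, Theorems 4 and 5]). *For $\epsilon\le\sqrt\Gamma$, SolveMdp1 computes $q^*$, $v^*$ and $\pi^*$ with $\widetilde O(SA(N+\Gamma^2))$ calls.*

SolveMdp1 accesses $\mathcal G$ only through the mean estimators of [BHMT02, Mon15]. These draw ordinary samples and run amplitude estimation. In each run, $U$ consists of known operations and one call to $\mathcal G$ at a classically chosen pair. Their analysis uses only the guarantee (1).

### 2.3 Quantum Preliminaries

The Fock space over $\mathcal H$ is $\mathcal F(\mathcal H)=\bigoplus_{n\ge0}\mathrm{Sym}^n\mathcal H$. For $z\in\mathcal H$, the *coherent state* is
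$$E(z)=e^{-\|z\|^2/2}\bigoplus_{n\ge 0}z^{\otimes n}/\sqrt{n!}.$$
Its particle number is Poisson with mean $\|z\|^2$. We use three standard facts.

1. For a unitary $U$, the operator $\widehat U=\bigoplus_nU^{\otimes n}$ maps $E(z)$ to $E(Uz)$.
2. For each $w\in\mathcal H$, there is a unitary $D(w)$ with $D(w)E(z)=e^{i\,\mathrm{Im}\langle z,w\rangle}E(z+w)$.
3. The natural isomorphism $\mathcal F(\mathcal H_1\oplus\mathcal H_2)\cong\mathcal F(\mathcal H_1)\otimes\mathcal F(\mathcal H_2)$ maps $E(z_1+z_2)$ to $E(z_1)\otimes E(z_2)$.

If $\|z\|^2\le\mu$, we can apply $\widehat U$ to $E(z)$ within error $\eta$ using $O(\mu+\log(1/\eta))$ controlled calls. To do so, cut off the Poisson tail, store the particle number $n$, and apply $U$ to slot $i$ controlled on $i\le n$. The same tail bound lets us carry out the known operations in finite dimension with arbitrarily small error.

## 3 Analysis of Quantum Algorithms

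### 3.1 Converting a Probability to a Phase

Let $\psi=U|0\rangle$, $g=\Pi\psi$ and $b=\psi-g$, so that $\rho=\|g\|^2=\langle g,\psi\rangle$. For $w>0$, the operation $\mathrm{Step}(w)$ applies $\widehat U^{-1}$, then $D(w|0\rangle)$, then $\widehat U$. It finishes by discarding the factor $\mathcal F(\ker\Pi)$ and replacing it with the vacuum.

By the three facts above, for every $\zeta\in\mathbb C$,
$$\mathrm{Step}(w):\quad E(\zeta g)\ \longmapsto\ e^{-i\rho w\,\mathrm{Im}\,\zeta}\,E((\zeta+w)g). \tag{2}$$
The discarded state is $E(wb)$, which does not depend on $\zeta$. The inverse acts on a state with mean particle number $|\zeta|^2\rho$. The forward operator acts on one with mean particle number at most $2|\zeta|^2\rho+2w^2$.

> **Algorithm 1:** $\mathrm{Phase}(u,w,k)$, acting on a qubit.
>
> 1. Start from the vacuum $E(0)$ and apply $\mathrm{Step}(u/k)$ a total of $k$ times.
> 2. Multiply every particle by $i$ if the qubit is $0$, and by $-i$ if it is $1$.
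> 3. Apply $\mathrm{Step}(w/k)$ a total of $k$ times.
> 4. Multiply every particle by $e^{-i\arctan(u/w)}$ if the qubit is $0$, and by its conjugate otherwise. Discard the Fock register.

After line 2, the two branches hold $E(\pm iug)$. By (2), after line 3 they hold $e^{\mp i\rho uw}E((w\pm iu)g)$. Line 4 turns both coherent states into $E(\sqrt{u^2+w^2}\,g)$. Every discarded state is therefore the same in both branches, and the qubit acquires exactly the relative phase $e^{2iuw\rho}$.

**Lemma 1.** *Let $1\le\lambda\le M$, $M^{-2}\le h\le1$ and $0<\beta\le\pi M/\sqrt h$. If $\rho\le h$, the gate $\mathrm{diag}(1,e^{i\beta\rho})$ can be applied within error $0.01$ using $O((M/\lambda)\log 2M)$ inverse calls and $O(M\lambda\log 2M)$ forward calls.*

*Proof.* First suppose $\lambda\sqrt h\ge1$. Run $\mathrm{Phase}(u,w,1)$ with $w=\sqrt{M\lambda}$ and $u=\beta/(2w)$. Then $u^2\lesssim M/(\lambda h)\le M\lambda$. The mean particle number is at most $u^2\rho\lesssim M/\lambda$ for the inverse operators. For the forward operators it is $O(u^2+w^2)=O(M\lambda)$.

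Now suppose $\lambda\sqrt h<1$. Set
$$R=\lceil M\sqrt h\rceil,\qquad k=\lceil 1/(\lambda\sqrt h)\rceil,\qquad u=w=\sqrt{\beta/(2R)}\lesssim 1/\sqrt h .$$
Run $\mathrm{Phase}(u,w,k)$ a total of $R$ times. This takes $2Rk\le8M/\lambda$ steps. In each step $|\zeta|^2\rho=O(1)$, and the step size is $u/k=O(\lambda)$. The mean particle numbers per step are thus $O(1)$ for the inverse operator and $O(\lambda^2)$ for the forward operator.

In both cases there are $O(M)$ steps. Implementing each within a small multiple of $1/M$ gives the stated bounds. ∎

### 3.2 Amplitude Estimation

**Theorem 2.** *Let $M,\lambda\ge1$, $\delta\in(0,1)$ and $\ell=\log(2M/\delta)$. There is an algorithm that outputs $\hat\rho$ with $|\sqrt{\hat\rho}-\sqrt\rho|\le1/M$, with probability at least $1-\delta$, using $O(\ell^3M/\lambda)$ controlled calls to $U^{-1}$ and $O(\ell^3M\min\{\lambda,M\})$ controlled calls to $U$. If $\lambda\ge M$, it makes no inverse calls.*

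*In particular, for every $0\le K\le M$, a budget of $K$ inverse calls and $\widetilde O(M^2/(K+1))$ forward calls suffices.*

*Proof.* If $\lambda\ge M$, use ordinary sampling. The empirical frequency from $n$ samples satisfies $\mathbb E(\sqrt{\hat\rho}-\sqrt\rho)^2\le1/n$. A median of $O(\ell)$ such estimates with $n=O(M^2)$ suffices.

Otherwise, maintain an interval $[l,h]$ containing $\rho$, starting from $[0,1]$. While $\sqrt h-\sqrt l>1/M$, we have $h>M^{-2}$ and $h-l>\sqrt h/M$. So Lemma 1 applies with $\beta=\pi/(h-l)$.

Apply its gate to $|+\rangle$, remove the known phase $e^{i\beta l}$, and measure in the Hadamard basis. Up to error $0.01$, the outcome $|-\rangle$ has probability $\sin^2(\beta(\rho-l)/2)$. This is at most $1/4$ on the lowest third of the interval and at least $3/4$ on the highest third. A majority of $O(\ell)$ trials lets us discard one of these two thirds.

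After $O(\log 2M)$ rounds the loop ends, and we output $l$. A union bound gives the success probability. The particle cutoffs enforce the call bounds even on runs that fail.

For the last claim, take $\lambda$ to be a large constant times $\ell^3M/K$, or $\lambda=M$ if $K=0$. ∎

### 3.3 Solving MDPs

**Theorem 3.** *Let $\epsilon\le\Gamma^{-1/2}$ and $0\le K\le SAN$. There is a classically addressed $(T,K)$-algorithm that computes $q^*$, $v^*$ and $\pi^*$ with*
$$T=\widetilde O\!\left(\frac{(SAN)^2}{SA+K}\right).$$

*Proof.* If $K<SA$, use the classical algorithm of [SWW+18]. For $\epsilon\le1$ it computes all three quantities from $\widetilde O(SAN^2)$ samples.

Suppose $K\ge SA$. We first obtain (1) from Theorem 2. Run that theorem for both $\Pi$ and $I-\Pi$, with parameter $10M$ and $\delta=0.05$. Output the first estimate if it is at most $1/2$, and one minus the second otherwise. If both runs succeed, then $\sqrt{1-\rho}\ge1/2$ in the first case and $\sqrt\rho\ge1/2$ in the second. Either way (1) follows.

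Replace every amplitude estimation in SolveMdp1 by this procedure, with a common $\lambda$. Correctness is unchanged. Since $\Gamma^2\le N$, the parameters $M$ sum to $\widetilde O(SAN)$ by Theorem 1. The new algorithm makes $\widetilde O(SAN/\lambda)$ inverse calls and $\widetilde O(SAN\lambda)$ forward calls, and we halt any failed run that exceeds these bounds. Choose $\lambda=\widetilde O(SAN/K)$ large enough that the first count is at most $K$.

Finally, every particle to which an inverse is applied is proportional to $g$. Its first two registers hold the pair being estimated, so the algorithm is classically addressed. ∎

## 4 Lower Bounds

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$ and $\epsilon\le c\Gamma$. Suppose a $(T,K)$-algorithm computes one of $q^*$, $v^*$ or $\pi^*$.*

1. *If $K\le S$, then $T=\Omega(SAN^2)$.*
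2. *If it is classically addressed and $K\le cSAN$, then $T=\Omega\big((SAN)^2/(SA+K)\big)$.*
3. *If $\epsilon\le c\Gamma/\sqrt A$ and $K\le cQ$, then $T=\Omega(Q^2/(S+K))$. If also $K\ge SA$, then*
$$T=\Omega\!\left(\frac{Q^2}{K}\min\Big\{\sqrt A,\ \frac{Q^2}{K^2}\Big\}\right).$$
4. *If it computes $q^*$ and $K\le cSA\Gamma/\epsilon$, then $T=\Omega\big((SA\Gamma/\epsilon)^2/(SA+K)\big)$.*

*Moreover, if $K+1\le cM$, estimating $\sqrt\rho$ within $1/M$ with probability $2/3$ in every dimension, using $K$ inverse calls, requires $\Omega(M^2/(K+1))$ forward calls.*

We first treat a single state–action pair with two possible outcomes. Its simulator acts on
$$\mathrm{span}(e_b,e_g)\oplus\bigoplus_{j=1}^n\mathbb C^d .$$
Choose independent Haar-random unit vectors $\xi_1,\dots,\xi_n$, one in each copy of $\mathbb C^d$, and independent uniform phases $\omega_b,\omega_g,\omega_\xi$. Define $U_\theta$ by
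$$\begin{aligned}
e_b&\mapsto \omega_b\cos\theta\,e_b+\omega_g\sin\theta\,e_g,\\
\xi_1&\mapsto\omega_\xi\psi',\qquad \psi'=-\omega_b\sin\theta\,e_b+\omega_g\cos\theta\,e_g,\\
e_g&\mapsto\xi_n,\qquad \xi_{j+1}\mapsto\xi_j\quad(1\le j<n),
\end{aligned}$$
and let it fix the orthogonal complement of these input vectors.

We defer all measurements and regard the algorithm's state as a function of the $\xi$'s and $\omega$'s. Inner products include the expectation over these choices. The state is a Laurent polynomial in the three phases. Let $n_b,n_g,n_\xi$ be the commuting self-adjoint operators that return the three exponents. We call them *counters*. They commute with the algorithm's own operations.

The first lemma says that the algorithm cannot supply more copies of $\xi_1$ than it has obtained from inverse calls.

**Lemma 2.** *If $d$ is large enough in terms of $n$ alone, then every algorithm with fewer than $n$ controlled calls to $U_\theta^{\pm1}$ ends in a state with $\langle n_\xi\rangle\le1$.*

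*Proof.* The operator $U_\theta$ is the sum of a contraction independent of the $\xi$'s and of $\omega_\xi$, and the terms
$$L_0=\omega_\xi|\psi'\rangle\langle\xi_1|,\qquad L_j=|\xi_j\rangle\langle\xi_{j+1}|\ \ (1\le j<n),\qquad |\xi_n\rangle\langle e_g|,\qquad -|\xi_j\rangle\langle\xi_j|\ \ (1\le j\le n).$$
Expanding every call writes the final state as a sum of at most $(2n+2)^n$ words. In a word, let $f_j$ be the number of uses of $L_j$ minus the number of uses of $L_j^\dagger$. The word has $n_\xi=f_0$.

Suppose $f_0>0$. There are fewer than $n$ calls, so $f_j=0$ for some $1\le j<n$. Hence $f_{j-1}>f_j$ for some $j$, and the word contains more bras $\langle\xi_j|$ than kets $|\xi_j\rangle$.

The squared norm of the word contains $k\le2n$ kets and $k$ bras of $\xi_j$. We average it using
$$\mathbb E\,(|\xi_j\rangle\langle\xi_j|)^{\otimes k}=\frac{1}{d(d+1)\cdots(d+k-1)}\sum_{\varpi\in S_k}\varpi ,$$
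where $\varpi$ permutes the tensor factors. Each permutation matches kets with bras, and each matched pair is summed over a basis $|x\rangle$ of $\mathbb C^d$.

Some bra of the word must be matched with a ket of its adjoint, which stands further to the left. Fix the other $k-1$ indices. The remaining sum has the form
$$\sum_x(|x\rangle\otimes I)\,C\,(\langle x|\otimes I)=I_d\otimes C$$
for a contraction $C$. So each matching contributes at most $1/d$ in absolute value, and the word has expected squared norm at most $(2n)!/d$.

The weight on $n_\xi>0$ therefore tends to zero as $d\to\infty$, uniformly over algorithms. Since $n_\xi<n$, the lemma follows. ∎

Fix such a $d$. Let $0<\theta_0\le\pi/4$ and $\theta_1=\theta_0+\alpha$ with $0<\alpha\le1$, and put $\tau=2\alpha\cot2\theta_0$. In *world $j$*, the simulator is $U_{\theta_j}$. When we count calls in expectation, each call counts with the probability that its control is on.

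**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose*
$$1\le\kappa_0\le\kappa_1,\qquad \tau^4\kappa_1\le\kappa_0,\qquad \alpha^2\kappa_0\kappa_1\le c_0 .$$
*Consider an algorithm with fewer than $n$ controlled calls whose acceptance probabilities in the two worlds differ by at least $1/7$. If its expected number of inverse calls in world $j$ is at most $\kappa_j$, then its expected number of forward calls in world $0$ is at least*
$$\frac{c_0}{\alpha^2\kappa_1}\min\left\{\sqrt{\frac{\kappa_1}{\kappa_0}},\ \frac1{\alpha^2\kappa_0\kappa_1}\right\}. \tag{3}$$

*Proof.* Let $\eta$ be a small absolute constant, and put
$$c_0=\eta^4/4,\qquad \mu=1/(\alpha^2\sqrt{\kappa_0\kappa_1}),\qquad m=\eta\mu,\qquad B=m+\kappa_1 .$$
The bound (3) equals $c_0\min\{\mu,\mu^2/\kappa_1\}$, which is at least $\kappa_0$. Suppose it fails. Then the expected total number $t$ of calls in world $0$ is at most twice (3). Consequently
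$$m\ge1,\qquad \alpha^2m\le\eta,\qquad tB\le\eta^2m^2,\qquad t\le\eta^2m. \tag{4}$$
We will show that the final states in the two worlds are nearly equal.

**The effect of one call.** Write $U_j$ for the controlled call in world $j$. Define
$$P_b=|e_b\rangle\langle e_b|,\qquad P_\xi=|\xi_1\rangle\langle\xi_1|,\qquad P=P_b+P_\xi,\qquad \sigma=\omega_\xi^{-1}|\xi_1\rangle\langle e_b|,$$
each multiplied by the projector onto the control being on. Define also
$$\nu=n_b+n_g,\qquad y=\alpha\,\frac{n_g-\nu\sin^2\theta_0-n_\xi\cos2\theta_0}{\sin\theta_0\cos\theta_0}.$$
The definition of $U_\theta$ gives
$$U_j^\dagger\nu U_j=\nu+P,\qquad U_j^\dagger n_\xi U_j=n_\xi+P_\xi, \tag{5}$$
$$U_0^\dagger n_gU_0=n_g+\sin^2\theta_0\,P_b+\cos^2\theta_0\,P_\xi+\sin\theta_0\cos\theta_0\,(\sigma+\sigma^\dagger).$$
Combining these, and computing $U_0^\dagger U_1$ directly, we get
$$U_0^\dagger yU_0=y+\alpha(\sigma+\sigma^\dagger),\qquad U_0^\dagger U_1=I+(\cos\alpha-1)P+\sin\alpha\,(\sigma-\sigma^\dagger). \tag{6}$$

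The projectors $P_b$ and $P_\xi$ commute with the counters. The operator $\sigma$ preserves $\nu$ and raises $y$ by $\tau\in[0,1]$. The range of $P$ thus splits into two-dimensional blocks. On each block, $\nu$ is a scalar, and $y$ has a value $y_0$ on the $P_b$ part and $y_0+\tau$ on the $P_\xi$ part. For $f\in C^2$ with bounded second derivative, the Taylor expansion for $2\times2$ Hermitian matrices gives
$$f\big(y+\alpha(\sigma+\sigma^\dagger)\big)=f(y)+\alpha f[y_0,y_0+\tau](\sigma+\sigma^\dagger)+O(\alpha^2\|f''\|_\infty). \tag{7}$$

Let $\Phi^j$ be the final state in world $j$. Let $\Phi^j_l$ be the state just before call $l$ if that call is forward, and just after it if it is inverse. Set $\varsigma_l=1$ or $-1$ accordingly. For any function $F$ of the counters, telescoping gives
$$\langle\Phi^i,F\Phi^j\rangle-F(0)=\sum_l\varsigma_l\big\langle\Phi_l^i,(U_i^\dagger FU_j-F)\Phi_l^j\big\rangle. \tag{8}$$
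The operator in parentheses is supported on the range of $P$.

**Three counting bounds.** Write $\Sigma^j(X)=\sum_l\langle\Phi_l^j,X\Phi_l^j\rangle$, so that $\Sigma^0(P)\le t$. Put
$$h=h(\nu)=\min\{1,e^{-\nu/m}\},\qquad h_+=h(\nu+1).$$
We claim that
$$\Sigma^j(P_\xi)\le3\kappa_j,\qquad \Sigma^1(hP)\le2B,\qquad \Sigma^0(\mathbf 1_{\nu<0}P)\le2\kappa_0. \tag{9}$$
To see this, apply (5) and (8) to three functions:

- $n_\xi$, whose final expectation is at most $1$ by Lemma 2;
- the function $H(\nu)$ with $H(0)=0$ and increments $h(\nu)$, which is at most $2m$;
- $\min\{\nu,0\}$, which is at most $0$.

In each case this bounds the forward contribution minus the inverse contribution. The inverse contribution is at most $\kappa_j$, so (9) follows.

**The counter $y$ stays small in world 0.** Let $u(y)=y^2/(1+y^2)$, and put
$$Y=\Sigma^0\big(h\,u(y)P\big),\qquad Z=\langle\Phi^0,h\,u(y)\Phi^0\rangle .$$
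By (5)–(7), on each block
$$U_0^\dagger h\,u(y)U_0-h\,u(y)=-(h-h_+)u(y)+\alpha h_+u[y_0,y_0+\tau](\sigma+\sigma^\dagger)+O(\alpha^2).$$

We have $0\le h-h_+\le h/m$ always, and $h-h_+\ge h/(2m)$ when $\nu\ge0$. By (9), the first term therefore contributes at most $-(Y-3\kappa_0)/(2m)+\kappa_0/m$ to (8).

For the second term, $|u'|\le2\sqrt u$ and $|u''|\le2$ give $|u[y_0,y_0+\tau]|\le2\sqrt{u(y_0)}+\tau$. This term couples the $P_b$ part to the $P_\xi$ part. Cauchy–Schwarz and (9) now yield
$$mZ+Y\lesssim\kappa_0+m\alpha\sqrt{Y\kappa_0}+m\alpha\tau\sqrt{t\kappa_0}+m\alpha^2t .$$
Absorbing the term with $\sqrt Y$ and using $t\le m$, we obtain
$$mZ+Y\lesssim\kappa_0+\alpha^2m^2\kappa_0+\alpha\tau m^{3/2}\sqrt{\kappa_0}.$$
After multiplication by $\alpha^2\kappa_1$, the right side is at most $c_0+\eta^2+\eta^{3/2}\tau(\kappa_1/\kappa_0)^{1/4}\le3\eta^{3/2}$. Since $\alpha^2\kappa_1m\ge\eta$, it follows that
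$$\alpha^2\kappa_1Y\lesssim\eta^{3/2},\qquad Z\lesssim\eta^{1/2}. \tag{10}$$

**Comparing the worlds.** Fix a smooth compactly supported function $f$ with $f(y)=1+y$ on $[-1,1]$, and let $F=h\,f(y)$. By (5)–(7), on each block
$$\begin{aligned}
U_0^\dagger FU_1-F={}&\alpha h_+\big(f[y_0,y_0+\tau]+f(y_0+\tau)\big)\,\sigma\\
&+\alpha h_+\big(f[y_0,y_0+\tau]-f(y_0)\big)\,\sigma^\dagger+h\cdot O(\alpha^2+1/m).
\end{aligned}$$
The factor $f[y_0,y_0+\tau]-f(y_0)$ is bounded and Lipschitz in $y_0$, and it vanishes at $y_0=0$. It is therefore $O(\sqrt{u(y_0)})$. This is the cancellation described in Section 1.3.

In (8) with $i=0$ and $j=1$, the $\sigma$ term pairs the $P_\xi$ part of world $0$ with the $P_b$ part of world $1$. The $\sigma^\dagger$ term does the opposite. Cauchy–Schwarz and (9) give
$$|\langle\Phi^0,F\Phi^1\rangle-1|\lesssim\alpha\sqrt{\kappa_0B}+\alpha\sqrt{\kappa_1Y}+(\alpha^2+1/m)\sqrt{tB}\lesssim\eta^{1/2}.$$
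The last step uses (4), (10) and $\alpha^2\kappa_0B\le\eta+c_0$.

It remains to remove the weight $F$. We have $(F-1)^2\lesssim(1-h)+h\,u(y)$. Also $\langle\Phi^0,(1-h)\Phi^0\rangle\le t/m$ by (8). Hence
$$\|(F-1)\Phi^0\|^2\lesssim t/m+Z\lesssim\eta^{1/2},$$
and so $\langle\Phi^0,\Phi^1\rangle=1-O(\eta^{1/4})$. For small enough $\eta$, the acceptance probabilities differ by less than $1/7$. This is a contradiction. ∎

We now pass from one state–action pair to an MDP.

*Proof of Theorem 4.* Any $(T,K)$-algorithm can be written with a fixed schedule of $2(T+K)$ alternating controlled calls, of which at most $T$ forward calls and $K$ inverse calls are switched on. Choose $n>2(T+K)$, and then choose $d$ by Lemma 2.

**The hard MDPs.** There are two absorbing states, a good state with reward $1$ and a bad state with reward $0$. The other $S'=S-2\ge S/3$ states are *decision states* and have reward $0$. An action with angle $\theta$ at a decision state moves to the good state with probability $\rho=\sin^2\theta$ and otherwise stays in place. Always taking that action gives the value
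$$V(\rho)=\frac{\gamma\rho\Gamma^2}{1+\gamma\rho\Gamma}.$$

Take $\sin^2\theta_0=1/(2\Gamma)$ and $\alpha=200/N$. For small $c$ we have $\alpha\le\theta_0\le\pi/6$, and
$$\tau\le\alpha/\theta_0=O(\epsilon/\Gamma).$$
Moreover, $V'\ge\Gamma^2/18$ on $[0,2/\Gamma]$, and $\sin^2\theta_1-\sin^2\theta_0\ge\alpha/(2\sqrt{2\Gamma})$. The values for the two angles thus differ by more than $2\epsilon$.

Let $\mathcal G$ be block diagonal in $(s,a)$. For each pair with $s$ a decision state, the block is a known map sending $|0\rangle|0\rangle$ to $e_b$, followed by an independent copy of $U_\theta$. We identify $e_b$ with $|s\rangle|0\rangle$ and $e_g$ with $|\mathrm{good}\rangle|0\rangle$. The other $nd$ dimensions use the nonzero basis states of the work register, and $U_\theta$ is extended by the identity. This is a valid generative model with $J=nd+1$.

**Reduction to one pair.** Independently make each decision state *null* or *planted*, with equal probability. At a null state all actions have angle $\theta_0$. At a planted state, one uniformly random action has angle $\theta_1$ instead.

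Given an unknown $U_\theta$, choose a decision state $s$ and an action $a$ uniformly, and install $U_\theta$ at $(s,a)$. Give the other actions at $s$ angle $\theta_0$, and draw the other states as above. Run the MDP algorithm, simulating all the other blocks. In world $0$, the MDP has the prior distribution conditioned on $s$ being null, and $a$ is independent of it. In world $1$, it has the prior distribution conditioned on $s$ being planted.

If the algorithm computes $v^*$, accept when its estimate at $s$ is nearer to the planted value. This also covers $q^*$, by maximizing over actions. If it computes $\pi^*$, accept when $\hat\pi[s]=a$. In every case, the acceptance probability is at least $2/3$ in world $1$ and at most $1/2$ in world $0$.

Conditioning on the type of $s$ at most doubles the expected number of calls to $s$. Averaging over $(s,a)$, the expected numbers of calls to $U_\theta$ are at most:

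- $6T/(SA)$ forward calls in world $0$;
- $6K/(SA)$ inverse calls in world $0$;
- $6K/S$ inverse calls in world $1$.

**Part 1.** Apply Lemma 3 with $\kappa_0=\kappa_1=6$. It gives $T/(SA)=\Omega(N^2)$.

**Part 2.** Put $\kappa=100(1+6K/(SA))$. Stop and accept whenever the algorithm is about to exceed $\kappa$ inverse calls addressed to $(s,a)$. The addresses are classical, so monitoring them does not disturb the computation. By Markov's inequality, this raises the acceptance probability in world $0$ by at most $0.01$. It does not lower the one in world $1$, so the gap remains above $1/7$. For small $c$, Lemma 3 applies with $\kappa_0=\kappa_1=\kappa$ and gives $T/(SA)=\Omega(N^2/\kappa)$.

**Part 3.** Take $\kappa_0=1+6K/(SA)$ and $\kappa_1=1+6K/S$. Then $\kappa_1/\kappa_0\le A$, and the assumption on $\epsilon$ gives $\tau^4A\le1$ and $N\ge\sqrt A/c$. Together with $K\le cQ$, this gives
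$$\alpha^2\kappa_0\kappa_1\lesssim N^{-2}\left(1+\frac KS+\frac{K^2}{S^2A}\right)\lesssim c^2 .$$
So Lemma 3 applies. The minimum in (3) is at least $1$, and hence
$$T=\Omega(SAN^2/\kappa_1)=\Omega(Q^2/(S+K)).$$
If $K\ge SA$, then $\kappa_1/\kappa_0=\Theta(A)$ and $\alpha^2\kappa_0\kappa_1=\Theta(K^2/Q^2)$. Substituting these in (3) gives the stronger bound.

**Part 4.** Change the MDPs so that the outcome $e_b$ leads to the bad state. Then $q^*[s,a]=\gamma\Gamma\sin^2\theta$. Take $\theta_0=\pi/4$ and $\alpha=10\epsilon/\Gamma$, so that $\tau=0$ and the two possible $Q$-values differ by more than $2\epsilon$.

Give every pair an independent uniform angle in $\{\theta_0,\theta_1\}$, and install $U_\theta$ at a random pair. The expected number of inverse calls to it is now at most $6K/(SA)$ in both worlds. Lemma 3 with $\kappa_0=\kappa_1=1+6K/(SA)$ gives the claim.

**Amplitude estimation.** Take $\Pi=|e_g\rangle\langle e_g|$, initial state $e_b$, $\theta_0=\pi/4$ and $\alpha=5/M$. The two values of $\sqrt\rho$ differ by more than $2/M$. Apply Lemma 3 with $\kappa_0=\kappa_1=K+1$. ∎

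## 5 Conclusion

We have shown that, for $\epsilon\le\Gamma^{-1/2}$, SolveMdp1 can exchange inverse calls for forward calls with their product fixed up to logarithms, until it reaches the classical complexity. In the ranges of Theorem 4, no classically addressed algorithm does better, and no algorithm does better when $A$ is constant. The speedup of SolveMdp2 deteriorates faster. Three questions remain.

1. What is the exact dependence on $A$? For small $\epsilon$ and $SA\le K\le cQ/A^{1/4}$, our bounds place $TK/(SN)^2$ between $A^{3/2}$ and $A^2$, up to logarithms.
2. What is the tradeoff when the work register is small? Our lower bounds let $J$ grow with the number of calls, and [Che25] shows that the dimension matters already at $K=0$.
3. Can the upper bound be extended to $\epsilon>\Gamma^{-1/2}$, or achieved with little quantum memory? Algorithm 1 may hold about as many registers as it makes forward calls.
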